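\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Weight Norms for Weisfeiler-Lehman Embedding\\ in ReLU Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler-Lehman (WL) embedding gives a separate vector to each combination of a node label and its neighboring labels. For graphs with $K$ labels and at most $M$ neighbors per label, Ishiguro, Oono, and Hayashi reproduced it with one ReLU graph neural network (GNN) layer of width $K(M+1)^K$ and parameter norm of order $M^{3K/2}$. We show that the exponential norm is unnecessary, and we find the correct order. We require the layer to reproduce every linear classifier on one-hot WL embedding without enlarging the classifier's norm. The smallest parameter norm is then $\Theta(K^{1/4}M^{3/2})$, and the smallest norm of the aggregation weights is $\Theta(K^{1/4}M^{1/2})$, with absolute constants. The lower bounds hold at every width. One layer attains both orders at $1+\varepsilon$ times the minimum width, for any fixed $\varepsilon>0$. That minimum is exactly $K(M+1)^K-\binom K2$. The construction extends to any number of WL iterations, with layer norms bounded in terms of the maximum degree.
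\end{abstract}

\section{Introduction}
Many properties of a molecule can be read from its small atomic patterns. A GNN can acquire such patterns in two ways: it can compute them in a hidden layer, or it can look them up in a table. WL embedding, proposed by Ishiguro, Oono, and Hayashi~\cite{IOH20}, takes the second route and stores a trainable vector for every pair of a node label and a multiset of neighboring labels.

The main theorem of~\cite{IOH20} compares the two routes. It constructs a ReLU layer that gives linearly independent vectors to all $K(M+1)^K$ patterns, using parameters of norm $\Omega(M^{3K/2})$. Since gradient methods tend to favor small norms, this growth was offered as a reason why the table is easier to train. However, it is the cost of one particular construction. How large the parameters have to be was not determined.

In this study, we answer that question up to absolute constants, jointly in $K$ and $M$ (Table~\ref{tab:summary}). Linear independence survives any positive rescaling of a ReLU layer, so a normalization is needed. We call a layer \emph{faithful} if switching to it from one-hot WL embedding never increases the norm that a linear classifier needs. The construction of~\cite{IOH20} is faithful after multiplication by $4$. We build a faithful layer of norm $O(K^{1/4}M^{3/2})$ and nearly minimum width, and we prove that no faithful layer of any width has a smaller order of norm. We also correct the maximum dimensionality stated in~\cite{IOH20} and extend the construction to deep GNNs.

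\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Width & Parameter norm\\
\midrule
Construction of~\cite{IOH20} & $K(M+1)^K$ & $\Theta((M+1)^{3K/2})$\\
Theorem~\ref{thm:main}(a) & $D$ & $O(K^{5/4}(M+1)^{K+3/2})$\\
Theorem~\ref{thm:main}(a) & $\lceil(1+\varepsilon)D\rceil$ & $O(K^{1/4}M^{3/2}/\varepsilon)$\\
Theorem~\ref{thm:main}(b) & any & $\Omega(K^{1/4}M^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Faithful ReLU layers. Here $0<\varepsilon\le1$, and $D=K(M+1)^K-\binom K2$ is the minimum possible width. All implied constants are absolute.}
\label{tab:summary}
\end{table}

\paragraph{Notation}
Graphs are finite, simple, and undirected. Node $i$ has a label $\ell_i\in[K]=\{1,\dots,K\}$ and a set of neighbors $\mathcal N_i$. For integers $K,M\ge1$, the class $\mathcal G_{K,M}$ consists of the graphs in which every node has at most $M$ neighbors of each label. We write $e_l$ for a standard basis vector and $\sigma(x)=\max(x,0)$, applied entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

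\section{Related Work}
\paragraph{WL Algorithm and GNNs}
Message passing GNNs can match, but not exceed, the distinguishing power of the WL algorithm~\cite{Xu19,Morris19}. The simulations in~\cite{Morris19,Geerts21} keep the vectors of distinct labels linearly independent, as does that of~\cite{IOH20}. Much smaller networks suffice when distinct labels only need distinct vectors~\cite{Aamand22,Amir23,Bravo24}. Such compressed representations cannot support all linear classifiers on WL embedding, because their dimension is too small.

Closer to our question, Franks et al.~\cite{Franks24} study the margins of WL kernels and GNNs, and Davidson and Dym~\cite{Davidson24} measure how well random networks separate a pair of inputs in expectation. We study the weight norm that one fixed layer needs in order to serve all linear classifiers at once. We are not aware of an earlier determination of this norm.

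\paragraph{Memorization and Weight Norms}
The construction of~\cite{IOH20} follows the memorization argument of Yun et al.~\cite{Yun19}. Bubeck et al.~\cite{Bubeck20} bound the total weight needed to memorize well-dispersed data, and Ardeshir et al.~\cite{Ardeshir23} study the norm needed for parity on the Boolean cube. In one dimension, the norm of a ReLU network is governed by the second derivative of the function it computes~\cite{Savarese19}, with a position-dependent weight when biases are counted~\cite{Boursier23}. Our lower bounds for $K=1$ are discrete instances of this principle. The dependence on $K$ needs further arguments.

\paragraph{Conditioning of ReLU Features}
Eigenvalue bounds for ReLU Gram matrices and tangent kernels under separation assumptions appear in~\cite{Agarwal21,Karhadkar24,Liu25}. The closest result to our upper bound is due to Becchetti et al.~\cite{Becchetti26}. For $n$ unit vectors with angular separation $\theta$, they obtain a lower bound of order $\theta^3/\log^{3/2}n$ on the covariance of Gaussian ReLU features. Applied to neighborhood patterns with a constant coordinate appended, this would already give a polynomial norm at large width. It does not give the optimal order: the factor $\log n$ is of order $K\log(M+1)$ here, and the resulting biases are too large. We use a different weight distribution that avoids both losses, reduce the width to nearly the minimum, and prove matching lower bounds over all layers.

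\section{WL Embedding and ReLU Layers}
The \emph{type} of a node is the pair $(k,\m)$, where $k$ is its label and $m_l$ is its number of neighbors with label $l$. Types range over $\mathcal T=[K]\times\Lambda$, where $\Lambda=\{0,\dots,M\}^K$. Let $\n(G)\in\R^{\mathcal T}$ count the nodes of each type in $G$. If a node of type $(k,\m)$ receives the vector $h(k,\m)$, then the sum readout is
\begin{equation}\label{eq:readout}
\bar h(G)=\sum_{(k,\m)\in\mathcal T}n_{k,\m}(G)\,h(k,\m)=H\n(G),
\end{equation}
where $H$ has columns $h(k,\m)$. In WL embedding, these columns are free parameters in $\R^d$. The one-hot choice gives $\bar h(G)=\n(G)$.

\subsection{Single GNN Layer}
Following~\cite{IOH20}, we take atomic embedding vectors $x_1,\dots,x_K\in\R^d$ and a layer of width $d_1$,
\begin{equation}\label{eq:layer}
h_i=\sigma\Big(U_{\ell_i}x_{\ell_i}+W_{\ell_i}\sum_{j\in\mathcal N_i}V_{\ell_i\ell_j}x_{\ell_j}\Big),
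\end{equation}
with $U_k,W_k\in\R^{d_1\times d}$ and $V_{kl}\in\R^{d\times d}$. Let $b_k=U_kx_k$, and let $A_k\in\R^{d_1\times K}$ have columns $W_kV_{kl}x_l$. Then
\[
h(k,\m)=\sigma(A_k\m+b_k).
\]
We measure the parameters by the same norms as~\cite{IOH20}. The \emph{aggregation norm} and the \emph{parameter norm} of label $k$ are, respectively,
\[
\alpha_k=\max_l\|W_kV_{kl}x_l\|,\qquad \rho_k=\max\{\alpha_k,\|U_kx_k\|\}.
\]

\subsection{Multiple Iterations}
The WL algorithm starts from $\ell_i^{(0)}=\ell_i$ and defines $\ell_i^{(t)}$ as the pair of $\ell_i^{(t-1)}$ and the multiset of $\ell_j^{(t-1)}$ over $j\in\mathcal N_i$. We compare it with the standard GNN
\begin{equation}\label{eq:deep}
h_i^{(t)}=\sigma\Big(U^{(t)}h_i^{(t-1)}+W^{(t)}\sum_{j\in\mathcal N_i}h_j^{(t-1)}+b^{(t)}\Big),
\end{equation}
where $h_i^{(0)}$ is the one-hot vector of $\ell_i$. The weights in~\eqref{eq:deep} do not depend on the labels.

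\section{Analysis}
How many units does a layer need to replace WL embedding, and how large must their weights be?

We begin with the number of units. The \emph{maximum dimensionality} of a model~\cite{IOH20} is the largest dimension of $\mathrm{span}\{\bar h(G):G\in\mathcal G_{K,M}\}$ over its parameters. By~\eqref{eq:readout}, it is at most the dimension of
\[
\mathcal S=\mathrm{span}\{\n(G):G\in\mathcal G_{K,M}\}.
\]

\begin{proposition}\label{prop:span}
The space $\mathcal S$ consists of the vectors $y\in\R^{\mathcal T}$ that satisfy
\begin{equation}\label{eq:balance}
\sum_{\m}m_l\,y_{k,\m}=\sum_{\m}m_k\,y_{l,\m}\qquad(1\le k<l\le K).
\end{equation}
It is spanned by the vectors $\n(G)$ of stars, including single nodes and single edges, and its dimension is
\[
D=K(M+1)^K-\tbinom K2.
\]
Hence WL embedding has maximum dimensionality $\min\{d,D\}$.
\end{proposition}

The value $K(M+1)^K$ given in~\cite{IOH20} is correct for the span of the node vectors. For readouts it is not attained when $K\ge2$, because every edge is counted from both of its ends.

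We turn to the weights. Multiplying all $A_k$ and $b_k$ by $\eta>0$ multiplies $\bar h$ by $\eta$. Thus the maximum dimensionality is attained with arbitrarily small parameters, while the cost moves into the classifier that follows the readout. The next definition prevents this.

\begin{definition}\label{def:faithful}
A representation is \emph{faithful} if for every $u\in\R^{\mathcal T}$ there is a vector $u'$ with $\|u'\|\le\|u\|$ such that $\ip{u'}{\bar h(G)}=\ip{u}{\n(G)}$ for all $G\in\mathcal G_{K,M}$.
\end{definition}

This is equivalent to $\|Hy\|\ge\|y\|$ for all $y\in\mathcal S$ (Lemma~\ref{lem:faithful}). Therefore a layer reaches dimensionality $D$ exactly when some positive multiple of it is faithful. The definition only fixes the scale.

It is also the scale used in~\cite{IOH20}. For each label, that construction reads $\m$ as an integer $s$ in base $M+1$ and computes $\sigma(s-j+1)$ for $0\le j<(M+1)^K$, on a separate block of units. The matrix of these values is $(I-P)^{-2}$, where $P$ is the shift matrix, so four times the layer is faithful. For $M\ge2$, a second difference in the last digit shows that a factor of at least $\sqrt6$ is needed. The bias has norm $\Theta((M+1)^{3K/2})$.

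Our main result follows. All proofs are in the Supplementary Material.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $K,M\ge1$.
\begin{enumerate}
\item[(a)] Let $d\ge K$ and $d_1\ge D$, and put $\Gamma=d_1/(d_1-D+1)$. There is a faithful layer~\eqref{eq:layer} such that, for every $k$,
\[
\alpha_k\le C\,\Gamma K^{1/4}M^{1/2},\qquad \rho_k\le C\,\Gamma K^{1/4}M^{3/2}.
\]
It has $x_k=e_k$, $V_{kl}=I$, and a shared matrix $W_k=W$ with $\|W\|\le C\,\Gamma K^{1/4}M^{1/2}$. Its node vectors satisfy $\|h(k,\m)\|\le C\,\Gamma K^{3/4}M^{3/2}$.
\item[(b)] Every faithful layer~\eqref{eq:layer}, whatever its dimensions, has $d_1\ge D$ and, for every $k$,
\[
\alpha_k\ge cK^{1/4}M^{1/2},\qquad \rho_k\ge cK^{1/4}M^{3/2}.
\]
\end{enumerate}
In particular, for $d\ge K$ the maximum dimensionality of the layer is $\min\{d_1,D\}$.
\end{theorem}

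If $d_1\ge(1+\varepsilon)D$, then $\Gamma\le1+1/\varepsilon$. One percent of extra width is therefore enough for (a) and (b) to agree up to absolute constants. The bound on the node vectors shows that the ratio of a classifier's margin to the largest node vector also loses only a polynomial factor. With $d=K$ and $d_1=2D$, the sum of squares of all parameters of our layer is polynomial in $K$ and $M$. By comparison, any faithful WL embedding table has $\|H\|_F^2\ge D$, although its individual vectors can have norm one.

We do not determine the optimal norm when $d_1/D\to1$. For fixed $K$ and width exactly $K(M+1)^K$, part (a) gives $O(M^{K+3/2})$, which improves on $M^{3K/2}$ for $K\ge4$. With $M$ additional units it gives $O(M^{K+1/2})$, an improvement for every $K\ge2$. For $K=1$, part (b) shows that the earlier construction already has the optimal order.

The saving comes from using many directions. The earlier construction projects all of $\Lambda$ onto one line, where unit spacing forces an exponentially long range. We draw directions from a distribution whose characteristic function has compact support. Distinct lattice points then become exactly orthogonal at high frequencies, however many points there are. Spectral sparsification selects about $D$ of these random units. For the lower bounds, faithfulness forces many finite differences of $h$ to be large, while a single unit contributes only to those that straddle its hyperplane.

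The construction depends on the lengths of the vectors $\m$ and not on their dimension. If the total degree is bounded, as it is in molecules, the number of labels drops out. We can then iterate without any growth in the layer norms.

\begin{corollary}\label{cor:deep}
Let $0<\varepsilon\le1$, and let $\mathcal G$ be any nonempty family of $K$-labeled graphs with degrees at most $\Delta$, where $\Delta\ge1$. Let $J_t$ be the number of distinct labels $\ell_i^{(t)}$ occurring in $\mathcal G$. There is a GNN~\eqref{eq:deep} whose layer $t$, for every $t\ge1$, has width $\lceil(1+\varepsilon)J_t\rceil$ and satisfies
\[
\|U^{(t)}\|,\ \|W^{(t)}\|\le C\Delta^{1/2}/\varepsilon,\qquad \|b^{(t)}\|\le C\Delta^{3/2}/\varepsilon.
\]
Moreover, there are matrices $Q_t$ with $\|Q_t\|\le1$ such that $Q_th_i^{(t)}$ is the one-hot vector of $\ell_i^{(t)}$, for every node of every graph in $\mathcal G$.
\end{corollary}

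Both exponents of $\Delta$ are needed already in the first layer, by Theorem~\ref{thm:main}(b) applied to $\mathcal G_{1,\Delta}$.

\section{Conclusion}
We showed that the parameter norm needed for a ReLU layer to replace WL embedding is $\Theta(K^{1/4}M^{3/2})$, and that this order is attained at nearly minimum width. The cost of computing local patterns is therefore polynomial. Our results concern the existence of weights and do not analyze training. They are compatible with the empirical benefit reported in~\cite{IOH20}, but show that for layers of width at least $(1+\varepsilon)D$ it cannot be attributed to a need for exponentially large weights. Whether the optimal order is attainable at width exactly $D$ remains open.

\appendix
\newpage
\begin{center}
\LARGE Supplementary Material
\end{center}

\section{Additional Related Work}
Our proofs borrow several ideas. Bounding a quadratic form from below by means of a function with compactly supported Fourier transform goes back to Ingham~\cite{Ingham36}. Related Fourier arguments are standard in scattered data interpolation~\cite{NW91}. The width reduction uses the sparsification method of Batson et al.~\cite{BSS12}, in the form given by Boutsidis et al.~\cite{BDM14}, and the classical maximum-volume argument (see~\cite{GTZ97}). Lemma~\ref{lem:LO} is a standard Littlewood--Offord estimate, which we prove by Erd\H{o}s's antichain method~\cite{Erdos45}. Inequality~\eqref{eq:unit1} is a second-order analogue of the average sensitivity bound for halfspaces (see~\cite{GL94}).

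We use the following two published results without proof.

\begin{lemma}[Dual set spectral sparsification~\cite{BDM14}]\label{lem:BDM}
Let $v_1,\dots,v_n\in\R^a$ and $u_1,\dots,u_n\in\R^{a'}$ satisfy $\sum_jv_jv_j^\top=I_a$ and $\sum_ju_ju_j^\top=I_{a'}$. For every integer $r$ with $a<r\le n$, there are weights $s_j\ge0$, at most $r$ of them nonzero, such that
\[
\sum_js_jv_jv_j^\top\succeq\big(1-\sqrt{a/r}\big)^2I_a,\qquad
\sum_js_ju_ju_j^\top\preceq\big(1+\sqrt{a'/r}\big)^2I_{a'}.
\]
\end{lemma}

\begin{lemma}[Antichains in a grid~\cite{BTK51}]\label{lem:BTK}
An antichain in $\{0,\dots,M\}^j$, ordered coordinatewise, is no larger than the largest level set $\{\m:m_1+\dots+m_j=s\}$.
\end{lemma}

\section{Proof of Proposition~\ref{prop:span}}
For $y=\n(G)$, both sides of~\eqref{eq:balance} count the edges between labels $k$ and $l$. The $\binom K2$ equations are independent, since the coordinate $y_{k,e_l}$ occurs only in the equation for $\{k,l\}$. Their solution space thus has dimension $D$ and contains $\mathcal S$.

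For each type $(k,\m)$ with $\sum_lm_l\ne1$, take the star whose center has that type. There are $K(M+1)^K-K^2$ such stars, and all their leaves have degree one. Take also the $K(K+1)/2$ labeled single edges. All these graphs lie in $\mathcal G_{K,M}$. Each center type occurs in only one of them, and the count vectors of the single edges have disjoint supports. We have therefore found $K(M+1)^K-K^2+K(K+1)/2=D$ independent vectors in $\mathcal S$. The last assertion follows because WL embedding can choose $H$ freely. \qed

\medskip
We record the form of faithfulness used below.

\begin{lemma}\label{lem:faithful}
For a matrix $H$ and a subspace $S$ of its domain, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $u$ there is $u'$ with $\|u'\|\le\|u\|$ and $\ip{u'}{Hy}=\ip uy$ for all $y\in S$.
\item[(ii)] $\|Hy\|\ge\|y\|$ for all $y\in S$.
\item[(iii)] There is a matrix $Q$ with $\|Q\|\le1$ and $QHy=y$ for all $y\in S$.
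\end{enumerate}
For $S=\mathcal S$, each is equivalent to faithfulness.
\end{lemma}
\begin{proof}
Taking $u=y$ in (i) gives (ii) by Cauchy--Schwarz. Given (ii), let $Q$ be the orthogonal projection onto $HS$ followed by the inverse of $H|_S$. Given (iii), take $u'=Q^\top u$. Definition~\ref{def:faithful} is (i) for $S=\mathcal S$, by linearity.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:deep}}
We work with an arbitrary finite set $Z\subset\Z^p$ and numbers $R\ge M\ge1$ such that
\begin{equation}\label{eq:Z}
\|z\|_\infty\le M\quad\text{and}\quad\|z\|\le R\qquad\text{for all }z\in Z.
\end{equation}
We first bound the covariance of one random unit on $Z$, and then select finitely many units.

\subsection{A Random Unit}
Fix once and for all a smooth, even, nonnegative function $\eta$ supported in $(-\frac12,\frac12)$, scaled so that
\[
\phi(x)=\int\eta(s)e^{\ii sx}\,ds
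\]
satisfies $\int\phi^2=1$. The function $\phi$ is real, even, and Schwartz. The probability density $\phi^2$ has characteristic function $\chi=2\pi\,\eta*\eta$. With $\nu=\int x^2\phi(x)^2dx$, we have
\begin{equation}\label{eq:chi}
0\le\chi\le1,\qquad \chi(s)=0\ \text{ for }|s|\ge1,\qquad \chi(s)\ge1-\nu s^2/2.
\end{equation}
Let $w\in\R^p$ have independent coordinates with density $\phi^2$. Independently, let $\xi\in\R$ have density $(\phi^2+(\phi')^2+(\phi'')^2)/\kappa$, where $\kappa$ is the normalizing constant. These variables are symmetric, and their variances are positive absolute constants.

\begin{lemma}\label{lem:cov}
Under~\eqref{eq:Z}, every $y\in\R^Z$ satisfies
\[
\E\Big(\sum_{z\in Z}y_z\,\sigma(\ip wz-M\xi)\Big)^2\ge\frac cR\,\|y\|^2.
\]
\end{lemma}
\begin{proof}
Define
\[
g_w(b)=\sum_zy_z\,\sigma(\ip wz-b),\qquad \psi_t(b)=e^{\ii tb}\phi(b/M),\qquad F_w(t)=\sum_zy_z\,\psi_t(\ip wz).
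\]
We bound $\E\int_2^3|F_w(t)|^2dt$ from both sides.

\emph{Upper bound.} Integration by parts gives $\int\sigma(x-b)\psi_t''(b)\,db=\psi_t(x)$. Hence
\[
F_w(t)=\int g_w(b)\,e^{\ii tb}\Big(-t^2\phi(b/M)+\frac{2\ii t}M\phi'(b/M)+\frac1{M^2}\phi''(b/M)\Big)db.
\]
For $t\in[2,3]$, the squared moduli of the three coefficients sum to at most $81+36+1=118$. Apply Cauchy--Schwarz to the three terms and then Plancherel's identity to each. This is legitimate because $g_w$ grows at most linearly. We obtain
\begin{equation}\label{eq:planch}
\int_2^3|F_w(t)|^2dt\le236\pi\int g_w(b)^2\big(\phi^2+(\phi')^2+(\phi'')^2\big)(b/M)\,db
=236\pi\kappa M\;\E_\xi\,g_w(M\xi)^2.
\end{equation}

\emph{Off-diagonal terms.} For $z\ne z'$ in $Z$ and $t\ge2$, the definition of $\phi$ gives
\[
\E\,\psi_t(\ip wz)\overline{\psi_t(\ip w{z'})}
=\iint\eta(s)\eta(s')\prod_{l=1}^p\chi\Big(t(z_l-z_l')+\frac{sz_l-s'z_l'}M\Big)ds\,ds'.
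\]
Some coordinate has $|z_l-z_l'|\ge1$. Since $|sz_l-s'z_l'|\le M$ on the support of $\eta(s)\eta(s')$, the corresponding argument of $\chi$ has modulus at least $1$. The expectation is therefore zero by~\eqref{eq:chi}.

\emph{Diagonal terms.} Fourier inversion gives
\[
\E\,|\psi_t(\ip wz)|^2=\E\,\phi(\ip wz/M)^2=\frac1{2\pi}\int\chi(s)\prod_{l=1}^p\chi(sz_l/M)\,ds.
\]
The integrand is nonnegative. By~\eqref{eq:chi} and the inequality $\prod_la_l\ge1-\sum_l(1-a_l)$ for $a_l\in[0,1]$, it is at least
\[
1-\frac{\nu s^2}2\Big(1+\frac{\|z\|^2}{M^2}\Big)\ge1-\frac{\nu s^2R^2}{M^2}.
\]
This is at least $1/2$ when $|s|\le M/(R\sqrt{2\nu})$. Each diagonal term is thus at least $cM/R$.

It follows that $\E|F_w(t)|^2\ge c(M/R)\|y\|^2$ for all $t\in[2,3]$. Taking the expectation of~\eqref{eq:planch} over $w$ and dividing by $M$ proves the lemma.
\end{proof}

\subsection{Selecting Units}
\begin{lemma}\label{lem:select}
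Assume~\eqref{eq:Z}. Let $S\subseteq\R^Z$ be a subspace of dimension $a\ge1$, and let $r\ge\max\{a,p/2\}$ be an integer. There are $B\in\R^{r\times p}$ and $\beta\in\R^r$ such that
\[
\Big\|\sum_zy_z\,\sigma(Bz+\beta)\Big\|\ge\|y\|\quad\text{for all }y\in S,
\qquad
\big\|[B,\ \beta/M]\big\|\le C\sqrt R\,\frac r{r-a+1}.
\]
\end{lemma}
\begin{proof}
Suppose first that $r>a$. For $\omega=(w,\xi)$, let $v(\omega)$ be the orthogonal projection of $(\sigma(\ip wz-M\xi))_{z\in Z}$ onto $S$, and let $u(\omega)=(w,-\xi)\in\R^{p+1}$. By Lemma~\ref{lem:cov}, $\Sigma_v=\E vv^\top$ satisfies $\Sigma_v\succeq(c/R)I$ as an operator on $S$. The matrix $\Sigma_u=\E uu^\top$ is diagonal and positive definite, with $\|\Sigma_u\|\le C$.

The mean of an integrable random vector in finite dimension lies in the convex hull of its range. Applying this to $(vv^\top,uu^\top)$, we find points $\omega_1,\dots,\omega_n$ and probabilities $\pi_1,\dots,\pi_n$ that give the same $\Sigma_v$ and $\Sigma_u$. By repeating points, we may assume $n>\max\{r,p+1\}$. Apply Lemma~\ref{lem:BDM} to the vectors
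\[
\sqrt{\pi_j}\,\Sigma_v^{-1/2}v(\omega_j)\qquad\text{and}\qquad\sqrt{\pi_j}\,\Sigma_u^{-1/2}u(\omega_j).
\]
Let the rows of $[B,\beta/M]$ be $\sqrt{s_j\pi_j}\,u(\omega_j)^\top$ for the indices with $s_j>0$, padded with zero rows. Since $p+1\le3r$,
\[
\big\|[B,\beta/M]\big\|^2\le(1+\sqrt3)^2\|\Sigma_u\|\le C.
\]
For $y\in S$, positive homogeneity of $\sigma$ gives
\[
\Big\|\sum_zy_z\,\sigma(Bz+\beta)\Big\|^2=\sum_js_j\pi_j\ip{v(\omega_j)}y^2\ge\big(1-\sqrt{a/r}\big)^2\frac cR\|y\|^2.
\]
Now $1-\sqrt{a/r}\ge(r-a)/(2r)\ge(r-a+1)/(4r)$. Multiplying $B$ and $\beta$ by $C\sqrt R\,r/(r-a+1)$ completes this case.

If $r=a$, start from the layer just constructed for width $2a$, whose norm is at most $C\sqrt R$. Let $X\in\R^{2a\times a}$ represent $y\mapsto\sum_zy_z\sigma(Bz+\beta)$ in an orthonormal basis of $S$. Choose $a$ rows forming a submatrix $X_0$ of largest absolute determinant. It is invertible, and by Cramer's rule every entry of $XX_0^{-1}$ has modulus at most $1$. Hence
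\[
\|y\|\le\|Xy\|\le\sqrt2\,a\,\|X_0y\|.
\]
Keep these $a$ units and multiply their parameters by $\sqrt2\,a$.
\end{proof}

\subsection{Construction of the Layers}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Identify the type $(k,\m)$ with $z=(e_k,\m)\in\Z^{2K}$. Then~\eqref{eq:Z} holds with $R=\sqrt{2K}M$. Single nodes show that $D\ge K$, so Lemma~\ref{lem:select} applies with $S=\mathcal S$ and $r=d_1$. It gives $B=[B',B'']$, with two blocks of $K$ columns, and $\beta$ such that
\[
L:=\big\|[B,\beta/M]\big\|\le C\,\Gamma K^{1/4}M^{1/2}.
\]
Set $x_k=e_k$, $V_{kl}=I$, $W_k=B''$ (padded with zero columns if $d>K$), and $U_k=(B'e_k+\beta)x_k^\top$. Then $h(k,\m)=\sigma(Bz+\beta)$, and the layer is faithful by Lemma~\ref{lem:faithful}. Moreover,
\[
\alpha_k\le\|W_k\|\le L,\qquad \|b_k\|\le(1+M)L,\qquad \|h(k,\m)\|\le L\,\|(z,M)\|\le2RL.
\]
These are the stated bounds.

A faithful layer has dimensionality $D$. For $d_1<D$, any $d_1$ units of a faithful layer of width $D$ have dimensionality $d_1$. This proves the last sentence of the theorem.
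\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
The numbers $J_t$ are finite and nondecreasing. We use induction on $t$, with $Q_0$ the projection onto the coordinates of the labels that occur. Given $Q_{t-1}$, the vector
\[
z_i=\Big(Q_{t-1}h_i^{(t-1)},\ \sum_{j\in\mathcal N_i}Q_{t-1}h_j^{(t-1)}\Big)\in\Z^{2J_{t-1}}
\]
determines $\ell_i^{(t)}$ and is determined by it. The set $Z$ of these vectors has $J_t$ elements and satisfies~\eqref{eq:Z} with $M=\Delta$ and $R=\sqrt2\Delta$. Apply Lemma~\ref{lem:select} with $S=\R^Z$ and $r=\lceil(1+\varepsilon)J_t\rceil\ge J_{t-1}$, noting that $r/(r-J_t+1)\le2/\varepsilon$. Write $B=[B',B'']$ and set
\[
U^{(t)}=B'Q_{t-1},\qquad W^{(t)}=B''Q_{t-1},\qquad b^{(t)}=\beta.
\]
The norm bounds follow from $\|Q_{t-1}\|\le1$. Since $h_i^{(t)}=\sigma(Bz_i+\beta)$, Lemma~\ref{lem:faithful}(iii) provides $Q_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}
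A faithful $H$ is injective on $\mathcal S$, so $d_1\ge D$. Fix a label $k$ and write $A=A_k$, $b=b_k$, and $h(\m)=\sigma(A\m+b)$. We prove
\begin{align}
\|A\|_F^2&\ge cK^{3/2}M,\label{eq:LB1}\\
\|A\|_F^2+K\|b\|^2&\ge cK^{3/2}M^3.\label{eq:LB2}
\end{align}
The left sides are at most $K\alpha_k^2$ and $2K\rho_k^2$, respectively, so these inequalities imply the theorem.

\subsection{Finite Differences and Anti-concentration}
Let $y\in\R^\Lambda$ satisfy $\sum_\m y_\m\m=0$. Placing $y$ on label $k$ and zero on the other labels makes both sides of every equation~\eqref{eq:balance} vanish. Proposition~\ref{prop:span} and Lemma~\ref{lem:faithful} then give
\begin{equation}\label{eq:test}
\Big\|\sum_\m y_\m h(\m)\Big\|\ge\|y\|.
\end{equation}
Write $\nabla_vh(\m)=h(\m+v)-h(\m)$ and $\nabla_i=\nabla_{e_i}$. Differences of order at least two annihilate linear functions. Thus~\eqref{eq:test} applies to every such difference whose points lie in $\Lambda$.

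For real $a$, write $\delta_a\sigma(x)=\sigma(x+a)-\sigma(x)$. This value always lies between $0$ and $a$, and $\sigma$ is linear on each half-line. Consequently,
\begin{equation}\label{eq:second}
|\delta_a\delta_{a'}\sigma(x)|\le\min\{|a|,|a'|\},\qquad
\delta_a\delta_{a'}\sigma(x)=0\ \text{ if }|x|\ge|a|+|a'|.
\end{equation}

\begin{lemma}\label{lem:LO}
Let $\m$ be uniform on $\{0,\dots,M\}^n$, where $M\ge1$. Suppose that at least $j\ge1$ coordinates of $w\in\R^n$ have modulus at least $\tau>0$. Then every interval $I$ of length $L$ satisfies
\[
\Pr(\ip w\m\in I)\le\frac{C(1+L/\tau)}{M\sqrt j}.
\]
\end{lemma}
\begin{proof}
Condition on all but $j$ such coordinates. Replacing $m_l$ by $M-m_l$ where necessary, we may assume that the remaining weights are at least $\tau$. The points with $\ip w\m$ in a half-open interval of length $\tau$ then form an antichain, and at most $1+L/\tau$ such intervals cover $I$. By Lemma~\ref{lem:BTK}, it suffices to show that $\Pr(m_1+\dots+m_j=s)\le C/(q\sqrt j)$ for all $s$, where $q=M+1$. This is immediate for $j=1$.

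Let $\varphi$ be the characteristic function of $m_1$. We claim that $|\varphi(\theta)|^2\le(1+cq^2\theta^2)^{-1}$ for $|\theta|\le\pi$. If $q|\theta|\ge2\pi$, this follows from $|\varphi(\theta)|\le1/(q|\sin(\theta/2)|)\le\pi/(q|\theta|)$. Otherwise, note that the difference $Y$ of two independent copies of $m_1$ takes each integer value in $[-q/2,q/2]$ with probability at least $1/(2q)$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,
\[
1-|\varphi(\theta)|^2=\E(1-\cos\theta Y)\ge\frac{\theta^2}{\pi^2q}\sum_{|a|\le q/2}a^2\ge cq^2\theta^2,
\]
which proves the claim. For $j\ge2$, Fourier inversion and Bernoulli's inequality now give
\[
\Pr(m_1+\dots+m_j=s)\le\frac1{2\pi}\int_{-\pi}^\pi|\varphi(\theta)|^jd\theta
\le\frac1{2\pi}\int_\R\frac{d\theta}{1+cjq^2\theta^2/2}\le\frac C{q\sqrt j}.\qedhere
\]
\end{proof}

\subsection{Aggregation Norm}
If $K=M=1$, then $\mathcal S=\R^2$, so $\|A\|_F\ge\|h(1)-h(0)\|\ge\sqrt2$ and~\eqref{eq:LB1} holds. Assume now that $(K,M)\ne(1,1)$.

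Let $\mathcal I$ be the set of triples $(i,j,\m)$ with $1\le i\le j\le K$ and $\m,\ \m+e_i+e_j\in\Lambda$. For $K\ge2$ we have $|\mathcal I|\ge\binom K2|\Lambda|/4$, and for $K=1$ we have $|\mathcal I|=M-1\ge|\Lambda|/3$. In both cases $|\mathcal I|\ge K^2|\Lambda|/16$. The coefficient vector of $\nabla_i\nabla_j$ has squared norm $4$ or $6$, so~\eqref{eq:test} gives
\begin{equation}\label{eq:total1}
\sum_{(i,j,\m)\in\mathcal I}\|\nabla_i\nabla_jh(\m)\|^2\ge K^2|\Lambda|/4.
\end{equation}

Consider one unit $f(\m)=\sigma(\ip w\m+\beta)$. Its contribution to this sum is invariant under permutations of the coordinates, so we may assume $|w_1|\ge\dots\ge|w_K|$. Let $i\le j$. By~\eqref{eq:second}, $|\nabla_i\nabla_jf(\m)|\le|w_j|$, and the difference vanishes unless $|\ip w\m+\beta|<2|w_i|$. If $w_j\ne0$, Lemma~\ref{lem:LO} with $\tau=|w_i|$ shows that at most $C|\Lambda|/(M\sqrt i)$ points satisfy this condition. Therefore
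\begin{equation}\label{eq:unit1}
\sum_{(i,j,\m)\in\mathcal I}|\nabla_i\nabla_jf(\m)|^2\le\frac{C|\Lambda|}M\sum_{i\le j}\frac{w_j^2}{\sqrt i}\le\frac{C|\Lambda|\sqrt K}M\,\|w\|^2.
\end{equation}
Summing over the units and comparing with~\eqref{eq:total1} proves~\eqref{eq:LB1}.

\subsection{Parameter Norm}
For $M\le5$, inequality~\eqref{eq:LB2} follows from~\eqref{eq:LB1}. Assume $M\ge6$ and put
\[
T=\{t\in\Z:M/2\le t\le M-2\},\qquad |T|=\lfloor M/2\rfloor-1\ge M/4.
\]
We take differences along rays from the origin. A unit that bends far out on a ray must have either a large offset or a small slope along that ray. Precisely, $\delta_x^2\sigma(tx+\gamma)\ne0$ requires $x\ne0$ and $t<-\gamma/x<t+2$. Together with~\eqref{eq:second}, this gives the following fact for all real $x,\gamma$.
\begin{quote}
$(*)$ The value $\delta_x^2\sigma(tx+\gamma)$ is nonzero for at most two $t\in T$. For each such $t$, we have $|\delta_x^2\sigma(tx+\gamma)|\le|x|\le2|\gamma|/M$.
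\end{quote}
Applying~\eqref{eq:test} and $(*)$ along the first axis yields
\[
6|T|\le\sum_{t\in T}\|\nabla_1^2h(te_1)\|^2\le8\|b\|^2/M^2.
\]
Thus $\|b\|^2\ge3M^3/16$, which proves~\eqref{eq:LB2} for $K\le2$.

Let $K\ge3$. For each pair $i<j$, let $v$ be uniform among the vectors in $\{0,1\}^K$ with $v_i=v_j=0$, and define
\[
\Phi(h)=\sum_{i<j}\E_v\sum_{t\in T}\big\|\nabla_i\nabla_j\nabla_v^2h(tv)\big\|^2.
\]
With probability at least $1/2$ we have $v\ne0$. In that case the difference involves twelve distinct points of $\Lambda$, and its coefficient vector has squared norm $24$. By~\eqref{eq:test},
\begin{equation}\label{eq:total2}
\Phi(h)\ge12\tbinom K2|T|\ge cK^2M.
\end{equation}

The quantity $\Phi(h)$ is the sum of $\Phi(f)$ over the units $f(\m)=\sigma(\ip w\m+\beta)$. Fix one unit. By symmetry we may again assume $|w_1|\ge\dots\ge|w_K|$. Pairs $i<j$ with $w_j=0$ contribute nothing. For any other pair, put
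\[
x=\ip wv,\qquad \lambda_i=\frac{2(|\beta|+2|w_i|)}M,\qquad
Y_t=\nabla_i\nabla_j\nabla_v^2f(tv)=\delta_{w_i}\delta_{w_j}\delta_x^2\sigma(tx+\beta).
\]
Expanding $\delta_{w_i}\delta_{w_j}$ writes $Y_t$ as a signed sum of four terms $\delta_x^2\sigma(tx+\gamma)$, each with $|\gamma|\le|\beta|+2|w_i|$. By $(*)$, at most eight of the $Y_t$ are nonzero, each has modulus at most $4\lambda_i$, and all vanish unless $|x|\le\lambda_i$. Expanding $\delta_x^2$ instead and using~\eqref{eq:second} gives $|Y_t|\le4|w_j|$. Hence
\[
\E_v\sum_{t\in T}Y_t^2\le128\,\min\{\lambda_i,|w_j|\}^2\,\Pr(|\ip wv|\le\lambda_i).
\]
At least $j-2$ of the free coordinates of $v$ have weights of modulus at least $|w_j|$. For $j\ge3$, Lemma~\ref{lem:LO} on the Boolean cube therefore gives
\[
\Pr(|\ip wv|\le\lambda_i)\le\frac{C(1+\lambda_i/|w_j|)}{\sqrt j}.
\]
The same bound is trivial for $j=2$. Since $\min\{\lambda,\tau\}^2(1+\lambda/\tau)\le2\lambda^2$ for $\lambda\ge0$ and $\tau>0$, we conclude that
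\[
\Phi(f)\le C\sum_{i<j}\frac{\lambda_i^2}{\sqrt j}\le C\sqrt K\sum_{i=1}^K\lambda_i^2\le\frac{C\sqrt K}{M^2}\big(K\beta^2+\|w\|^2\big).
\]
Summing over the units and comparing with~\eqref{eq:total2} gives $K\|b\|^2+\|A\|_F^2\ge cK^{3/2}M^3$. This is~\eqref{eq:LB2}, and the proof of Theorem~\ref{thm:main} is complete. \qed

\end{document}
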